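# Distribution Free Bounds for Mean Shift Started from a Random Tessellation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The clustering algorithm of Comaniciu and Meer runs mean shift only from a random set of data points lying at least one window radius apart. We ask how often this shortcut misses a cluster. Suppose that the Epanechnikov density estimate falls by a factor $T$ along the segment from the cluster centre to every data point outside the cluster, and that the peak exceeds the algorithm's density threshold by the same factor. In fixed dimension $d$, the worst case probability of a miss over all data sets is then $\kappa_d/T+O(T^{-2})$. No sampling model is assumed, and the cluster may contain an arbitrarily small fraction of the data. The constant $\kappa_d$ is a capacity of the unit sphere. In dimensions 1, 2, 8 and 24 it equals the kissing number: 2, 6, 240 and 196560. In dimension 3 it exceeds the kissing number. We also show that $T$ must be exponential in $d$ for a worst case guarantee, and that with any smaller spacing a sufficiently separated cluster is never missed.

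**Keywords:** Cluster seeding; Kissing number; Mean shift procedure; Nonparametric cluster analysis; Random tessellation; Valley test

## 1. INTRODUCTION

The mean shift procedure [1,2] moves a window uphill on a kernel density estimate, and groups the data by the mode at which the window stops. Running it from all $n$ data points is expensive, so in practice fewer starting points are used. Drawing them uniformly does not protect small clusters. A cluster of $n_A$ points escapes $m$ uniform draws with probability at least $1-mn_A/n$, however well it is isolated.

Comaniciu and Meer [3] choose the starting points differently. Their *random tessellation* draws data points at random and keeps only those that are at least one window radius from each other. The resulting modes are then screened by a *valley test*, which compares the height of a peak with the lowest density along a line segment. They report that different tessellations give similar results, but prove nothing about the clusters that may be lost.

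Later guarantees for mode seeking depend on a model for the data. The consistency results for mean shift [4] and Quickshift++ [5] concern samples from a regular density. DBSCAN++ [6] evaluates the density only on a uniform or $K$-centre subsample, and recovers regular level sets of the sampling density. Bhattacharjee and Auddy [7] select starting points from a grid with a suppression radius, and show that the modes of a smooth density are covered. Closest to the tessellation is the deflation method of Huang, Fu and Sidiropoulos [8], which is justified for non-overlapping spherical Gaussians. The selection rule itself is a randomised leader algorithm [9]. In correlation clustering it is known as Pivot [10], and is analysed there for a different objective. We know of no bound on its probability of missing a mode.

This paper shows that the peak-valley ratio alone controls that probability, for every finite data set, and finds the worst case to first order. A seed just outside a cluster can prevent all points of the cluster from being selected. The valley limits how many such seeds are available, and counting them is a weighted form of the kissing problem for spheres.

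Section 2 reviews the density estimate and the tessellation, and section 3 defines separated clusters. The bounds are given in section 4, and their constant is evaluated in section 5. Section 6 constructs the worst case data.

## 2. DENSITY ESTIMATION AND THE RANDOM TESSELLATION

Let $X_1,\dots,X_n$ be points of $R^d$, with repetitions allowed. We scale the window radius to $h=1$, and write $S(x)$ for the open unit ball centred on $x$. Up to a constant factor, the Epanechnikov density estimate is

$$F(x)=\sum_{i=1}^n K(x-X_i),\qquad K(x)=\max\{0,\,1-\|x\|^2\} \tag{1}$$

The kernel $K$ is Lipschitz with constant 2.

A mean shift step replaces $x$ by the mean $x'$ of the $n_x$ data points in $S(x)$. Keeping only these points in Eq. (1) gives, for every $z$,

$$F(z)\ \ge\ \sum_{X_i\in S(x)}\left(1-\|z-X_i\|^2\right)=F(x)+n_x\left(\|x-x'\|^2-\|z-x'\|^2\right) \tag{2}$$

This is the ascent inequality of [3,8]. We use three of its consequences.

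* On the whole segment $[x,x']$ we have $F\ge F(x)$.
* A trajectory started at a data point stops after finitely many steps. Indeed, $F$ increases strictly until it stops, and there are finitely many means of subsets.
* A fixed point with no data point at distance exactly 1 is a strict local maximum, since equality then holds in Eq. (2) near it.

The *basin* of a fixed point is the set of data points whose trajectories end there.

The tessellation has an integer parameter $T_1\ge1$, the density threshold. A data point is *eligible* if its window contains at least $T_1$ data points. We take Step 1 of [3] in the following form. The data points are visited in uniformly random order. A point is retained if it is eligible and its distance from every point retained earlier is at least 1. The retained points are the *seeds*, and mean shift is run from each of them on the entire data set.

A set $A$ of data points is *missed* if it contains no seed. When $A$ is a basin, this means exactly that its mode is not found.

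## 3. SEPARATED CLUSTERS

We apply the valley test between a centre and the data points outside its cluster. Data points are identified with their indices.

**Definition.** Let $T>1$. A set $A$ of data points is *$T$-separated* with centre $Y\in R^d$ if $F(Y)>0$, $F(Y)\ge T(T_1-1)$, and

$$\min_{u\in[Y,X_j]}F(u)\le F(Y)/T\qquad\text{for every } j\notin A \tag{3}$$

The points outside $A$ are called *foreign*. The condition involving $T_1$ is needed because the threshold is designed to discard sparse clusters. It is void when $T_1=1$.

The definition covers the usual level set clusters. A *hill of ratio $T$* is a connected component $H$ of $\{F>\lambda\}$ such that $\lambda>0$, $\lambda\ge T_1-1$ and $\max_HF\ge T\lambda$. The hill is *lost* if no trajectory started from a seed ends in it.

Given such a hill, let $Y$ be its highest point, and let $A$ consist of the data points whose trajectories end in $H$. By Eq. (2), a trajectory that starts in $H$ stays there. A foreign point therefore lies outside $H$, and its segment to $Y$ meets $\{F\le\lambda\}$. Thus $A$ is $T$-separated, and $H$ is lost exactly when $A$ is missed.

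We denote by $p_d(T)$ the supremum of the probability that a $T$-separated set is missed, taken over all finite data sets in $R^d$, all thresholds and all such sets. The corresponding supremum for losing a hill of ratio $T$ is $q_d(T)$. We have just seen that

$$q_d(T)\le p_d(T) \tag{4}$$

Finally, we define the *capacity* of the unit sphere for the kernel $K$ by

$$\kappa_d=\sup\ \frac{\left(\sum_j w_j\right)^2}{\sum_{j,l}w_jw_lK(z_j-z_l)} \tag{5}$$

The supremum is over finite families of unit vectors $z_j\in R^d$ and weights $w_j\ge0$, not all zero. Two antipodal vectors show that $\kappa_d\ge2$, and Theorem 4 shows that $\kappa_d$ is finite.

## 4. THE PROBABILITY OF MISSING A CLUSTER

Throughout, $C=5\cdot33^d$.

**Theorem 1.** For every $d\ge1$ and $T>1$,

$$\frac{\kappa_d}{T+5\kappa_d^2}\ \le\ p_d(T)\ \le\ \min\left\{\frac CT,\ \ \frac{\kappa_d}{T}\left(1+\frac{73C^2}{T}\right)\right\} \tag{6}$$

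In particular, $p_d(T)=\kappa_d/T+O(T^{-2})$ for fixed $d$. The lower bound remains true if $T_1$ is prescribed, the centre is required to be a strict local maximum of $F$, and $A$ is required to be its nonempty basin.

The proof rests on two lemmas. Fix a $T$-separated set $A$, place its centre at the origin, and put $\lambda=F(0)/T$. Write

$$g_i(x)=1-\|x-X_i\|^2,\qquad k_i=g_i(0),\qquad W=\{i:k_i>0\}$$

The *weight* of $I\subseteq W$ is $k(I)=\sum_{i\in I}k_i$. Thus $k(W)=T\lambda$ and $k(I)\le|I|$. Also, $F\ge\sum_{i\in I}g_i$ everywhere.

For each foreign $j$, choose a point $u_j=(1-s_j)X_j$ with $0\le s_j\le1$ and $F(u_j)\le\lambda$. Put $\ell_j=\|X_j-u_j\|=s_j\|X_j\|$. Expanding the squares gives

$$g_i(u_j)=(1-s_j)\,g_i(X_j)+s_jk_i+\ell_j\|u_j\| \tag{7}$$

We use the standard fact that a ball of radius $R$ is covered by at most $(1+2R/\rho)^d$ balls of radius $\rho$.

The first lemma limits the weight that can lie close to the valley. Its division into cones follows Stone's lemma for nearest neighbours [11].

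**Lemma 1.** Let $0<a\le1$, $b>0$ and $I\subseteq W$. Suppose that every $i\in I$ has a point $v_i$ with $F(v_i)\le\lambda$ and $g_i(v_i)\ge ak_i+b\|v_i\|$. Then $k(I)\le a^{-1}(1+8/b)^d\lambda$.

*Proof:* No $v_i$ is zero, since $F(0)>\lambda$. Divide the unit sphere into at most $(1+8/b)^d$ cells of diameter at most $b/2$. Group the indices according to the cell containing $v_i/\|v_i\|$.

Let $v$ be the shortest of the vectors $v_i$ in one group. For $i$ in this group, choose $t\in(0,1]$ so that $v'=tv_i$ has the same norm as $v$. By concavity,

$$g_i(v')\ge(1-t)k_i+t\,g_i(v_i)\ge ak_i+b\|v\|$$

Since the norms agree and $\|X_i\|<1$,

$$g_i(v)-g_i(v')=2(v-v')^TX_i\ge-b\|v\|$$

Hence $g_i(v)\ge ak_i$. Summing over the group and using $F(v)\le\lambda$, we find that its weight is at most $\lambda/a$. ∎

Let $N$ be the set of foreign points with $\|X_j\|<2$ and $\ell_j\le1/2$. The next lemma shows that $N$ is small, and that no other foreign point can block the bulk of the cluster.

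**Lemma 2.** We have $|N|\le C\lambda$. There is a set $W'\subseteq W\cap A$ of eligible points, with $k(W')\ge(T-C)\lambda$, such that every foreign point at distance less than 1 from a point of $W'$ belongs to $N$.

*Proof:* Cover the ball of radius 2 by $33^d$ balls of radius $1/8$. If one of them contains a point $j\in N$, then all data points in it are within $3/4$ of $u_j$. Each contributes at least $7/16$ to $F(u_j)\le\lambda$. Therefore $|N|\le\frac{16}{7}33^d\lambda$.

Cover the unit ball by $7^d$ balls of radius $1/3$. Any of these that contains an ineligible point holds at most $T_1-1\le\lambda$ data points. So

$$W\text{ contains at most }7^d\lambda\text{ ineligible points} \tag{8}$$

Let $I$ be the set of $i\in W$ for which some foreign $j\notin N$ satisfies $\|X_i-X_j\|<1$. Such a $j$ has $\|X_j\|<2$, so $\ell_j>1/2$ and $s_j>1/4$. Equation (7) gives $g_i(u_j)\ge k_i/4+\|u_j\|/2$, and Lemma 1 yields $k(I)\le4\cdot17^d\lambda$.

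Obtain $W'$ by removing from $W$ the sets $N$ and $I$ and the ineligible points. No foreign point remains, because a foreign point of $W\setminus N$ belongs to $I$ (take $j=i$). The removed weight is at most

$$\left(\tfrac{16}{7}33^d+7^d+4\cdot17^d\right)\lambda\le C\lambda \qquad\blacksquare$$

*Proof of Theorem 1:* We begin with an observation about the order of visits.

(∗) *If an eligible point is visited before every foreign point at distance less than 1 from it, and is not itself foreign, then $A$ is not missed.*

Indeed, the point is either retained, or rejected because of an earlier seed at distance less than 1. That seed must belong to $A$.

The bound $C/T$ is trivial for $T\le C$. For $T>C$, Lemma 2 and (∗) show that a miss requires the first visited point of $W'\cup N$ to lie in $N$. This has probability

$$\frac{|N|}{|N|+|W'|}\le\frac{C\lambda}{C\lambda+(T-C)\lambda}=\frac CT$$

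To obtain the constant $\kappa_d$, one shows that only the points of $N$ that block almost all of $W'$ matter, and that these lie near a common unit sphere. This is done in the appendix. The lower bound is proved in Example 1 of section 6. ∎

For hills, the order $1/T$ and the exponential dependence on $d$ are both unavoidable. Let $1/\gamma_d$ be the average of $K(z-z_0)$ over unit vectors $z$, where $z_0$ is a fixed unit vector.

**Theorem 2.** For every $d\ge1$ and $T>1$,

$$\frac{\gamma_d}{T+\gamma_d}\le q_d(T)\le p_d(T),\qquad\text{and}\qquad\gamma_d\ge(2/\sqrt3)^d$$

Consequently, the infimum of the ratios $T$ for which $q_d(T)<1/2$ lies between $(2/\sqrt3)^d$ and $10\cdot33^d$, and the same holds for $p_d$.

*Proof:* The upper bound is Eq. (4), and the lower bound is proved in Example 2.

On the sphere, $K(z-z_0)$ is at most the indicator of the cap $z^Tz_0\ge1/2$. For $z$ in this cap and $0\le t\le1$,

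$$\|tz-z_0/2\|^2\le t^2-t/2+1/4\le3/4$$

The sector spanned by the cap therefore lies in a ball of radius $\sqrt3/2$, and the cap has relative measure at most $(\sqrt3/2)^d$. The last assertion now follows from Eq. (6). ∎

It is suggested in [3] that the seeds may be placed closer together when time permits. Any such relaxation changes the nature of the guarantee.

**Theorem 3.** Let the minimum distance between seeds be $r<1$, with the window radius unchanged. If $T\ge3\cdot33^d(1-r^2)^{-d-1}$, then no $T$-separated set is missed, whatever the order of visits.

*Proof:* Put $\delta=1-r^2$. Suppose that $i\in W$ and a foreign $j$ satisfy $\|X_i-X_j\|<r$. Then $g_i(X_j)>\delta$ and $\|u_j\|\le2(1-s_j)$. By Eq. (7),

$$g_i(u_j)\ge(1-s_j)\delta+s_jk_i\ge\frac\delta2k_i+\frac\delta4\|u_j\|$$

By Lemma 1, all such $i$ together have weight at most $2\cdot33^d\delta^{-d-1}\lambda$. Adding the bound (8) gives less than $T\lambda=k(W)$. Some eligible point of $W$ therefore has no foreign point at distance less than $r$. This point lies in $A$, and either it or a point of $A$ near it is a seed. ∎

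At $r=1$, the lower bound in Theorem 1 is positive for every $T$. The spacing used in [3] is thus the smallest at which arbitrarily deep valleys fail to give certainty.

## 5. THE CAPACITY OF THE SPHERE

The kissing number $\tau_d$ is the largest number of unit vectors in $R^d$ with mutual distances at least 1.

**Theorem 4.** For every $d$ we have $\tau_d\le\kappa_d\le48\,d\,\tau_{d+1}$. Moreover,

$$\kappa_1=2,\qquad\kappa_2=6,\qquad\kappa_8=240,\qquad\kappa_{24}=196560,\qquad12<\kappa_3\le93/7$$

The exact values come from the linear programming method of Delsarte, Goethals and Seidel [12]. Bilyk et al. [13] use this method in the same way to minimise other energies over measures. The point to check here is that the classical kissing polynomials stay below the Epanechnikov kernel.

*Proof:* For a kissing configuration with equal weights, only the diagonal terms survive in Eq. (5). Hence $\kappa_d\ge\tau_d$. The case $d=1$ is immediate.

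*Low dimensions.* Unit vectors with inner product $t$ satisfy $K(z-z')=\max\{0,2t-1\}$. Let $\varphi(t)=(t-\frac12)\psi(t)$, where $\psi\ge0$ on $[-1,1]$ and $\psi\le\psi(1)$ on $[\frac12,1]$. Then

$$\varphi(t)\le\varphi(1)\max\{0,2t-1\},\qquad-1\le t\le1$$

Suppose that $\varphi$ has nonnegative coefficients in the Gegenbauer polynomials for the unit sphere of $R^d$, with constant term $\varphi_0>0$. These polynomials are positive definite kernels on the sphere [12], so

$$\varphi(1)\sum_{j,l}w_jw_lK(z_j-z_l)\ge\sum_{j,l}w_jw_l\,\varphi(z_j^Tz_l)\ge\varphi_0\Big(\sum_jw_j\Big)^2$$

Thus $\kappa_d\le\varphi(1)/\varphi_0$. Each $\psi$ in Table 1 is nonnegative on $[-1,1]$ and increasing on $[\frac12,1]$.

**Table 1.** Polynomials bounding the capacity

| $d$ | $\psi(t)$ | $\varphi(1)/\varphi_0$ |
|---|---|---|
| 2 | $(t+1)(t+\frac12)^2$ | 6 |
| 3 | $(t^2+\frac65t+\frac7{25})^2$ | 93/7 |
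| 8 | $(t+1)(t+\frac12)^2t^2$ | 240 |
| 24 | $(t+1)(t+\frac12)^2(t+\frac14)^2t^2(t-\frac14)^2$ | 196560 |

For $d=2$,

$$8\varphi(\cos\theta)=3+6\cos\theta+5\cos2\theta+3\cos3\theta+\cos4\theta$$

For $d=3$, the polynomial is of Levenshtein's type [14]. It has $\varphi(1)=1922/625$ and $\varphi_0=434/1875$. Its Legendre coefficients of degrees 1 to 5 are, to three decimals, 0.651, 0.867, 0.764, 0.434 and 0.127.

For $d=8$ and $24$, the nonnegativity of the coefficients and the stated ratios are results of Levenshtein [14] and of Odlyzko and Sloane [15]. The hexagon and the minimal vectors of the $E_8$ and Leech lattices attain the bounds for $d=2,8,24$.

The 12 vertices of the icosahedron have mutual distances strictly greater than 1. Replace each by two nearby unit vectors at a small distance $\delta>0$ from each other. With equal weights, the ratio in Eq. (5) is $12/(1-\delta^2/2)>12$.

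*General dimension.* Put $\delta=1/(2d)$, and join $z_j$ to $z_l$ when $\|z_j-z_l\|^2<1-\delta$. The kernel is at least $\delta$ on the edges and on the diagonal. Let $\alpha$ be the independence number of this graph. By the Motzkin–Straus theorem [16], the sum of $w_jw_l$ over all ordered pairs that are equal or adjacent is at least $(\sum_jw_j)^2/\alpha$. The ratio in Eq. (5) is therefore at most $2d\alpha$.

We bound $\alpha$ by the usual passage through a random cap [17]. Let $e$ be a uniformly random unit vector. The variable $(z_j^Te)^2$ has mean $1/d$ and second moment at most $3/d^2$. The Paley–Zygmund inequality and symmetry give $\Pr(z_j^Te\ge\sqrt\delta)\ge1/24$.

For some $e$, then, at least $\alpha/24$ points of a maximum independent set satisfy $z_j^Te\ge\sqrt\delta$. They lie within $\sqrt{1-\delta}$ of $\sqrt\delta\,e$. After translation and scaling, they lie in the closed unit ball and have mutual distances at least 1. Lifting them to a hemisphere in $R^{d+1}$ does not decrease distances, so $\alpha/24\le\tau_{d+1}$. ∎

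Since $\gamma_1=\kappa_1=2$, we also obtain $q_1(T)=2/T+O(T^{-2})$.

## 6. WORST CASE DATA

The first two examples share a construction. Take distinct unit vectors $z_k$ and positive weights $w_k$ with sum $\kappa$, and write

$$U(x)=\sum_kw_kK(x-z_k)$$

Let $J$ be a maximal set of indices whose vectors have mutual distances at least $1/2$. For integers $L$, $M$ and $M''$, put

$$b_k=\lfloor Lw_k\rfloor,\qquad B=\sum_kb_k,\qquad M'=4(M+B)$$

The data are listed in Table 2.

**Table 2.** The worst case data set

| Role | Position | Multiplicity |
|---|---|---|
| Core | $0$ | $M$ |
| Blockers | $(1-\varepsilon)z_k$, all $k$ | $b_k$ |
| Attractors | $2(1-\varepsilon)z_k$, all $k$ | $M'$ |
| Guards | $2z_k$, $k\in J$ | $M''$ |

We first choose $L$ large and $M\ge L$, so that every point is eligible. We then choose $M''\ge M'$ large, and finally $\varepsilon>0$ small. All terms $O(\varepsilon)$ refer to this last choice. The construction has three properties.

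(a) *On the unit sphere $F\le LU+O(\varepsilon)$, and on the closed unit ball $F<2(M+B)$.*

The guards contribute nothing on the ball, and each attractor contributes at most $4\varepsilon$. The core contributes nothing on the sphere. Both bounds follow, using the Lipschitz property of $K$ for the blockers.

(b) *Every trajectory started outside the core ends outside the closed unit ball.*

The window of a blocker in direction $z_k$ contains the attractors in that direction. It contains no guard, and no other attractor, because $\|z_k-2z_l\|>1$ for $l\ne k$. Its remaining points number at most $M+B$, and lie within distance 2 of those attractors.

The first step therefore lands within $2(M+B)/M'=1/2$ of the attractors, where $F\ge3(M+B)$. Attractors and guards start with $F\ge M'$. Since $F$ never decreases along a trajectory, the claim follows from (a).

(c) *The core is missed with probability at least $B/(B+M)-o(1)$ as $M''\to\infty$.*

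With probability tending to one, every guard position is visited before any point that is not a guard. These positions are at least 1 apart, so each receives a seed. By the maximality of $J$, every attractor is at distance less than 1 from one of them, and is rejected.

The guards are farther than 1 from the core and the blockers. The first visited point among the core and the blockers is therefore retained. If it is a blocker, all core points are rejected. A blocker comes first with probability $B/(B+M)$.

### Example 1

We prove the lower bound in Theorem 1. For a finite set of unit vectors, minimise the denominator of Eq. (5) over probability vectors. At a minimiser, the Lagrange condition says that $U(z_k)$ equals the minimum value whenever $w_k>0$. Discard the zero weights and divide by this value. We obtain systems with

$$U(z_k)=1\quad\text{for all }k$$

whose total weight $\kappa\ge1$ is arbitrarily close to $\kappa_d$. Take $M=\lfloor L(T+4\kappa^2)\rfloor+1$. Then $B/M\le\min\{1/4,\kappa/T\}$.

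A window centred within $1/4$ of the origin contains the core, possibly some blockers, and nothing else. Its mean is within $B/M$ of the origin. The trajectory of the core therefore ends at a point $Y$ with

$$\|Y\|\le\min\{1/4,\kappa/T\},\qquad F(Y)\ge F(0)\ge M$$

By (b), the basin $A$ of $Y$ is exactly the core.

The point $Y$ has the form $(1-\varepsilon)Y_0$, where $Y_0$ belongs to a finite set independent of $\varepsilon$. For small $\varepsilon$, no blocker is at distance exactly 1 from $Y$. Hence $Y$ is a strict local maximum.

It remains to check Eq. (3). At a blocker, $F\le L+O(\varepsilon)$ by (a) and Lipschitz continuity. Every other foreign point has the form $\rho z_k$ with $\rho>1$. Its segment to $Y$ meets the unit sphere at a point $u=(1-t)Y+t\rho z_k$. We have $\|u-t\rho z_k\|\le\|Y\|$, so $|t\rho-1|\le\|Y\|$ and

$$\|u-z_k\|\le2\|Y\|\le2\kappa/T$$

The function $U$ has Lipschitz constant $2\kappa$. For small $\varepsilon$, property (a) gives

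$$F(u)\le L\left(1+4\kappa^2/T\right)+O(\varepsilon)<M/T\le F(Y)/T$$

Also $F(Y)\ge T(T_1-1)$ for large $L$. Thus $A$ is $T$-separated. As $L\to\infty$,

$$\frac B{B+M}\to\frac{\kappa}{T+\kappa+4\kappa^2}\ge\frac\kappa{T+5\kappa^2}$$

Property (c) and the limit $\kappa\to\kappa_d$ complete the proof.

### Example 2

We prove the lower bound in Theorem 2. Fix $0<\kappa<\gamma_d$. Divide the sphere into small cells of positive measure, choose one $z_k$ in each, and let $w_k$ be $\kappa$ times the relative measure of the cell. If the cells are small enough, then $U\le1$ on the entire sphere.

Take $\lambda=L+1$ and $M=\lceil T\lambda\rceil$. By (a), $F\le\lambda$ on the unit sphere. The component of $\{F>\lambda\}$ containing the origin is therefore a hill of ratio $T$ inside the unit ball. By (b), it is lost whenever the core is missed. The bound in (c) tends to $\kappa/(T+\kappa)$ as $L\to\infty$, and we let $\kappa\to\gamma_d$.

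### Example 3

The valley test of [3] compares only pairs of centres. This example shows that valleys between centres alone give no guarantee, even in the plane.

Take $T_1=1$ and a large integer $M$. Place one point at the origin, $M^{k+1}$ points at each of $(\pm0.95,\,0.9k)$ for $k=0,1,2,3$, and $M^5$ points at the apex $(0,2.7)$. These ten sites form a loop. Consecutive sites are at most 0.95 apart, and all other pairs are more than 1.3 apart.

The origin and the apex are fixed points by symmetry. From any other site, or a point close to it, a mean shift step lands within $O(1/M)$ of the next site towards the apex. Mean shift run from all the data therefore finds exactly two modes. At their midpoint $F=0$, so the peak-valley ratio between them is infinite.

With probability tending to one as $M\to\infty$, the sites are first visited in decreasing order of multiplicity. The seeds are then the apex and the sites with $k=2$ and $k=0$, and the mode at the origin is not found.

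## 7. DISCUSSION

The bounds do not involve $n$ or the relative size of the cluster, which distinguishes the tessellation from uniform subsampling. Pooling the seeds of $j$ independent tessellations reduces the miss probability to at most $p_d(T)^j$. For three-dimensional colour data, the worst case for a single tessellation is asymptotic to $\kappa_3/T$, with $12<\kappa_3<13.3$.

The results concern the production of candidate centres, that is, Steps 1 and 2 of [3]. The later merging and delineation steps are not analysed. The constant $C$ has not been optimised, and the upper bounds are informative only for deep valleys. Some restriction of this kind is necessary: at the ratio $1.2$ used in the experiments of [3], Theorem 2 gives a worst case loss probability of at least $5/8$ already on the line.

Two constants remain undetermined. One is $\kappa_3$. The other is the leading constant for hills when $d\ge2$, for which we have shown only that all limit points of $Tq_d(T)$ lie in $[\gamma_d,\kappa_d]$.

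## References

1. Fukunaga K, Hostetler LD. The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans Info Theory 1975;21:32–40
2. Cheng Y. Mean shift, mode seeking, and clustering. IEEE Trans Pattern Anal Machine Intell 1995;17:790–799
3. Comaniciu D, Meer P. Distribution free decomposition of multivariate data. Pattern Analysis & Applications 1999;2:22–30
4. Arias-Castro E, Qiao W. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022
5. Jiang H, Jang J, Kpotufe S. Quickshift++: provably good initializations for sample-based mean shift. arXiv:1805.07909, 2018
6. Jang J, Jiang H. DBSCAN++: towards fast and scalable density clustering. Proc ICML, 2019; arXiv:1810.13105
7. Bhattacharjee A, Auddy A. Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675, 2026
8. Huang K, Fu X, Sidiropoulos ND. On convergence of Epanechnikov mean shift. Proc AAAI, 2018; arXiv:1711.07441
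9. Hartigan JA. Clustering Algorithms, Wiley, 1975
10. Ailon N, Charikar M, Newman A. Aggregating inconsistent information: ranking and clustering. J ACM 2008;55(5), Article 23
11. Stone CJ. Consistent nonparametric regression. Ann Statistics 1977;5:595–620
12. Delsarte P, Goethals JM, Seidel JJ. Spherical codes and designs. Geometriae Dedicata 1977;6:363–388
13. Bilyk D, Glazyrin A, Matzke R, Park J, Vlasiuk O. Optimal measures for $p$-frame energies on spheres. arXiv:1908.00885, 2019
14. Levenshtein VI. On bounds for packings in $n$-dimensional Euclidean space. Soviet Math Doklady 1979;20:417–421
15. Odlyzko AM, Sloane NJA. New bounds on the number of unit spheres that can touch a unit sphere in $n$ dimensions. J Combin Theory Ser A 1979;26:210–214
16. Motzkin TS, Straus EG. Maxima for graphs and a new proof of a theorem of Turán. Canad J Math 1965;17:533–540
17. Kabatiansky GA, Levenshtein VI. Bounds for packings on a sphere and in space. Problems Inform Transmission 1978;14:1–17

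## APPENDIX

We prove the second upper bound in Eq. (6). It exceeds 1 when $T<2C$, so assume $T\ge2C$. With $W'$ and $N$ as in Lemma 2, put

$$Q=k(W'),\qquad\omega=\frac\lambda Q\le\frac1{T-C}\le\frac14$$

*Conditioning on the first point.* For $j\in N$, let

$$D_j=\{i\in W':\|X_i-X_j\|\ge1\},\qquad\eta_j=k(D_j)/Q$$

Thus $\eta_j$ is the fraction of the weight that $j$ does not block.

A miss requires the first visited point of $W'\cup N$ to be some $j\in N$. For a given $j$, this has probability at most $1/|W'|\le1/Q$. Conditionally on it, the other points of $W'\cup N$ are in uniformly random order.

If $D_j$ is nonempty, then by (∗) a miss also requires the first point of $D_j\cup(N\setminus\{j\})$ to lie in $N$. Since $|D_j|\ge\eta_jQ$, the conditional probability of a miss is at most

$$\pi_j=\min\left\{1,\frac{|N|}{\eta_jQ}\right\}$$

with $\pi_j=1$ when $\eta_j=0$. Consequently,

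$$\Pr(A\text{ is missed})\le\frac1Q\sum_{j\in N}\pi_j,\qquad\pi_j\eta_j\le C\omega \tag{A1}$$

The indices with $\eta_j>1/2$ contribute at most $2C\omega|N|\le2C^2\lambda\omega$ to the sum. Let $N_1=\{j\in N:\eta_j\le1/2\}$ and $V=\sum_{j\in N_1}\pi_j$. It remains to bound $V$, and we may assume $V>0$.

*The points of $N_1$ lie close to the valley.* Let $j\in N_1$. For $i\in W'\setminus D_j$, all three terms on the right of Eq. (7) are nonnegative. Summing over these $i$ gives

$$\lambda\ge F(u_j)\ge(1-s_j)\sum_{i\in W'\setminus D_j}g_i(X_j)+s_jQ/2$$

Hence $s_j\le2\omega\le1/2$. It follows that

$$\ell_j\le4\omega,\qquad\sum_{i\in W'\setminus D_j}g_i(X_j)\le2\lambda \tag{A2}$$

By the Lipschitz property of $K$,

$$\sum_{l\in N_1}K(X_j-X_l)\le F(u_j)+2\ell_j|N|\le\lambda(1+8C\omega) \tag{A3}$$

*They lie close to a common sphere.* For $i\in W'$ and $j\in N_1$, put $e_{ij}=\big|\,\|X_i-X_j\|-1\,\big|$. If $i\notin D_j$, then $e_{ij}\le g_i(X_j)$. If $i\in D_j$, then $e_{ij}\le2$, because $\|X_i-X_j\|<3$. Using $k_i\le1$ and Eq. (A2),

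$$\sum_{i\in W'}\frac{k_i}Q\,e_{ij}\le2\omega+2\eta_j$$

Multiply by $\pi_j$ and sum over $N_1$. The numbers $k_i/Q$ sum to one, so by Eq. (A1) there is a single $i\in W'$ with

$$\sum_{j\in N_1}\pi_je_{ij}\le|N|(2\omega+2C\omega)\le4C^2\lambda\omega \tag{A4}$$

*The capacity bound.* For this $i$, choose unit vectors $z_j$ with $\|X_i+z_j-X_j\|=e_{ij}$. These are the radial projections of the points $X_j$ onto the unit sphere around $X_i$, with an arbitrary choice if $X_j=X_i$. Then

$$K(z_j-z_l)\le K(X_j-X_l)+2(e_{ij}+e_{il})$$

Apply Eq. (5) with the weights $\pi_j\le1$, and then Eqs. (A3) and (A4):

$$\frac{V^2}{\kappa_d}\le\sum_{j,l\in N_1}\pi_j\pi_lK(z_j-z_l)\le V\lambda(1+8C\omega)+16\,VC^2\lambda\omega$$

Since $C\ge8$, this gives $V\le\kappa_d\lambda(1+17C^2\omega)$. Substituting in Eq. (A1) and using $\kappa_d\ge2$,

$$\Pr(A\text{ is missed})\le\kappa_d\,\omega(1+17C^2\omega)+2C^2\omega^2\le\kappa_d\left(\omega+18C^2\omega^2\right)$$

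For $T\ge2C$ we have $\omega\le1/T+2C/T^2$ and $\omega\le2/T$. The right-hand side is therefore at most

$$\kappa_d\left(\frac1T+\frac{2C+72C^2}{T^2}\right)\le\frac{\kappa_d}T\left(1+\frac{73C^2}T\right)$$

which is the required bound. ∎
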